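\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathscr{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Optimal Cost of Fast Averaged Controls for Time-Fractional Schr\"odinger Equations with Random Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how cheaply the mean of a time-fractional Schr\"odinger equation of order $\alpha\in[\frac12,1)$ can be driven to zero in a short time $T$, if the law of the random diffusivity $\xi$ may be chosen freely. First, when the control region misses a ball of the domain, we prove that the cost is at least $\exp(cT^{-\alpha/(1+\alpha)})$ for every law. It is also at least $\exp(cT^{-\alpha/(2-\alpha+1/q)})$ if $\E e^{\varepsilon|\xi|^q}<\infty$ for some $\varepsilon>0$, where $q=\infty$ stands for bounded $\xi$. Then, assuming also that the domain is Lipschitz and locally star-shaped and that the control region has positive measure, we show that the larger of the two exponents is optimal. It is attained by explicit laws, except when $\alpha>\frac12$ and $q=1/(2\alpha-1)$, where it is approached but not attained. These results rest on a sharp uncertainty principle for the fractional characteristic function. Finally, we show that the universal lower bound is specific to fractional orders: for $\alpha=1$, on an interval, there is a law with polynomial cost.
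\end{abstract}

\section{Introduction}

Averaging over a random diffusivity makes a Schr\"odinger equation dissipative, and dissipation lowers the cost of control. It is natural to ask how much can be gained in this way. We study this question for the system
\begin{equation}\label{sys}
\begin{cases}
\partial^\alpha_{0,t}y-\xi\ii\Delta y=\mathbf 1_{G_0}u,&\text{on }(0,T)\times G,\\
y=0,&\text{on }(0,T)\times\partial G,\\
y(0,\cdot)=y_0,&\text{in }G,
\end{cases}
\end{equation}
considered by B\'arcena-Petisco, Chorfi, Et-tahri and Maniar \cite{BCEM}. Here $\partial^\alpha_{0,t}$ is the Caputo derivative of order $\alpha\in(0,1)$, $G\subset\R^d$ is a bounded Lipschitz domain, $G_0\subset G$ is measurable, and $\xi$ is a real random variable. The datum and the control are deterministic.

The \emph{cost} $\Cost(T)$ is the least constant such that every $y_0\in L^2(G)$ admits a control with
\[
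\E\,y(T,\cdot)=0\qquad\text{and}\qquad\|u\|_{L^\infty((0,T)\times G_0)}\le\Cost(T)\|y_0\|_{L^2(G)}.
\]
We set $\Cost(T)=\infty$ if there is no such constant. Lower and upper bounds use, respectively, the following assumptions:
\begin{itemize}
\item[(L)] $G\setminus G_0$ contains an open ball;
\item[(U)] $G$ is locally star-shaped in the sense of \cite{AEWZ}, and $|G_0|>0$.
\end{itemize}

In \cite{BCEM}, controllability is derived from a dissipation hypothesis on the fractional characteristic function (\textbf{FCF}) of $\xi$, which involves a factor $e^{-c\lambda^r(t-s)^\theta}$. Any exponent $r>\frac12$ is admitted there, and larger exponents give cheaper controls. We determine how large $r$ can be and what the best cost is.

The answer depends on the tails allowed for $\xi$. For $0<q<\infty$, let $\cL_q$ be the class of real random variables with $\E e^{\varepsilon|\xi|^q}<\infty$ for some $\varepsilon>0$. Let $\cL_\infty$ consist of the bounded ones and $\cL_0$ of all of them. With $1/0=\infty$, define $r=r(\alpha,q)$ and $\gamma=\gamma(\alpha,q)$ by
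\begin{equation}\label{exponents}
\frac1r=\max\Big\{1-\alpha,\ \alpha-\frac1q\Big\},\qquad
\gamma=\frac{\alpha r}{2r-1}=\max\Big\{\frac{\alpha}{1+\alpha},\ \frac{\alpha}{2-\alpha+1/q}\Big\}.
\end{equation}
For $\alpha>\frac12$, the two regimes meet at $q_*=1/(2\alpha-1)$. We call the pair $(\alpha,q)$ \emph{exceptional} if $\alpha>\frac12$ and $q=q_*$.

Let $\alpha\in[\frac12,1)$. We prove that, under (L), every $\xi\in\cL_q$ satisfies
\[
\Cost(T)\ge\exp(cT^{-\gamma})\quad\text{for all small }T
\]
(Theorem \ref{thm:lower}). If $(\alpha,q)$ is not exceptional, we construct $\xi\in\cL_q$, independent of the geometry, for which under (U)
\[
\Cost(T)\le\exp(CT^{-\gamma})\quad\text{for }0<T\le1
\]
(Theorems \ref{thm:decay} and \ref{thm:upper}). In the exceptional case, under (L) and (U), every exponent larger than $\gamma$ is achieved, but $\gamma$ is not (Corollary \ref{cor}). The constants depend on the law.

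Thus the best exponent is $\alpha/(2-\alpha)$ among bounded laws and $\alpha/(1+\alpha)$ among all laws. Heavier tails help until $q=q_*$, and then the exponent saturates. For $\alpha=\frac34$ it falls from $\frac35$ to $\frac37$, and the transition occurs at Gaussian tails. The range $\alpha<\frac12$ is left out because the cost is then infinite under (L) (Remark \ref{rmk:half}). For $\alpha=1$ no exponential lower bound holds for all laws (Example \ref{ex:one}).

For the proofs, we show that $\exp(-cs^r)$ is the fastest decay an FCF can have in $\cL_q$. The main difficulty is to reach this rate with a \emph{positive} measure. We do so by multiplying a variable with binomial moments by a power of a variable whose density is the square of an entire function. We then pass between decay and cost in both directions, with no monotonicity assumption on the FCF.

Section \ref{S2} collects background material, and Section \ref{S3} contains the uncertainty principle. The lower and upper bounds on the cost are proved in Sections \ref{S4} and \ref{S5}. Section \ref{S6} concludes.

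\subsection*{State of the art on the cost of averaged controls}
Averaged control was introduced in \cite{Z} and developed for random PDEs in \cite{LZ}. For the heat equation, \cite{BZ} relates null averaged controllability to the behavior of the law near zero. The closest quantitative result is \cite[Theorem 3.1]{BE}. For $\alpha=1$ and $L^2$ controls, it gives an upper bound $C\exp(CT^{-\theta/(2r-1)})$ under the dissipation hypothesis mentioned above. For the normal law the exponent is $\frac23$, which is the value of \eqref{exponents} at $\alpha=1$, $q=2$.

For $\alpha<1$, the example proposed in \cite[Proposition 5.2]{BCEM} is the Rademacher law with $\alpha<\frac12$. It does not satisfy the dissipation hypothesis, since its FCF decays only algebraically. The argument given there relies on a comparison lemma that was later disproved in \cite{CEM}, where the deterministic time-fractional heat equation is shown not to be null controllable if the control region misses a ball. We therefore do not use the controllability theorem of \cite{BCEM} or its example. We know of no earlier lower bound on the cost for \eqref{sys}, and of no earlier optimization of that cost over the law.

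Several tools are borrowed. Lower bounds obtained from data concentrated far from the control region are classical for the heat equation \cite{M04}, and we localize by finite speed of propagation as in \cite{CGT}. The upper bound is a variant of the Lebeau--Robbiano method \cite{LR,M10}. Theorem \ref{thm:decay} is in the spirit of the uncertainty principles of Hardy and Morgan \cite{Ha,Mo}.

\subsection*{Notational setting}
We write $A=-\Delta$ with Dirichlet conditions, $\lambda_n=\omega_n^2$ for its eigenvalues ($\omega_n>0$), and $e_n$ for an orthonormal basis of eigenfunctions. The norm of $L^2(G)$ is $\|\cdot\|$, and $f_n=\langle f,e_n\rangle$. The projection onto the modes with $\omega_n\le k$ is $P_k$. Positive constants $c,C$ may change from line to line.

\section{Background on fractional calculus and averaged control}\label{S2}

\subsection{The fractional characteristic function}
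Let $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$. We use two of the FCFs defined in \cite{BCEM}:
\[
\varphi(s)=\E\,E_{\alpha,1}(\ii s\xi),\qquad\psi(s)=\E\,E_{\alpha,\alpha}(\ii s\xi).
\]

\begin{lem}\label{lem:basic}
Let $\alpha\in(0,1)$ and $\theta_0=(1-\alpha)\pi/2$. There is $C_0=C_0(\alpha)\ge1$ such that the following holds for every real $\xi$.
\begin{enumerate}
\item The function $\varphi$ is continuous and bounded by $C_0$ on $\{|\arg s|\le\theta_0\}$, and holomorphic inside. The same holds for $\psi$ on $\{|\arg s|\le\theta_0/2\}$. Moreover $\varphi(0)=1$, $|\varphi'(s)|\le C_0/s$ for $s>0$, and $\varphi(s)\to\mathbb P(\xi=0)$ as $s\to+\infty$.
\item If $\xi\in\cL_q$ with $q>1/\alpha$, then $\varphi$ is entire and $|\varphi(s)|\le C\exp(C|s|^{1/(\alpha-1/q)})$.
\item For $\lambda,t,p>0$,
\begin{align}
\varphi(\lambda t^\alpha)&=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}s^{\alpha-1}\psi(\lambda s^\alpha)\dd s,\label{abel}\\
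\int_0^\infty e^{-pt}\re\varphi(t^\alpha)\dd t&=\E\,\frac{p^{2\alpha-1}}{p^{2\alpha}+\xi^2}.\label{laplace}
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\alpha\pi/2<\mu<\alpha\pi$. By \cite[Theorems 1.5 and 1.6]{P}, we have $|E_{\alpha,\beta}(z)|\le C/(1+|z|)$ for $\mu\le|\arg z|\le\pi$, and $|E_{\alpha,1}(z)|\le C+C\exp(\re z^{1/\alpha})$ for $|\arg z|\le\mu$. In particular, $E_{\alpha,1}$ is bounded for $|\arg z|\ge\alpha\pi/2$. The first point follows by dominated convergence and Cauchy's estimate.

The second point follows from $|E_{\alpha,1}(z)|\le C\exp(|z|^{1/\alpha})$ and, for $q<\infty$, Young's inequality $|s\xi|^{1/\alpha}\le\varepsilon|\xi|^q+C_\varepsilon|s|^{1/(\alpha-1/q)}$.

For constant $\xi$, \eqref{abel} is checked term by term, and \eqref{laplace} is the real part of the classical formula $\int_0^\infty e^{-pt}E_{\alpha,1}(\ii\xi t^\alpha)\dd t=p^{\alpha-1}/(p^\alpha-\ii\xi)$. Fubini's theorem gives the general case.
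\end{proof}

\subsection{Averaged observability}
The solution formula for \eqref{sys} gives
\[
\E\,y(T,\cdot)=\varphi(-T^\alpha A)y_0+\int_0^Tt^{\alpha-1}\psi(-t^\alpha A)\mathbf 1_{G_0}u(T-t,\cdot)\dd t.
\]
For real $s$, changing $s$ to $-s$ conjugates $\varphi(s)$ and $\psi(s)$. By the Hahn--Banach argument of \cite[Section 2]{BCEM}, $\Cost(T)$ is therefore the best constant in
\begin{equation}\label{obs}
\|\varphi(T^\alpha A)f\|\le\Cost(T)\,\mathcal O_T(f),\qquad
\mathcal O_T(f):=\int_0^Tt^{\alpha-1}\|\psi(t^\alpha A)f\|_{L^1(G_0)}\dd t.
\end{equation}
Both sides are continuous in $f\in L^2(G)$, so it suffices to consider finite sums of eigenfunctions.

We also need the spectral inequality of \cite[Theorems 3 and 5]{AEWZ}, in the form stated in \cite[Lemma 5.4]{BCEM}. Under (U), there is $S\ge1$ such that
\begin{equation}\label{spec}
\|P_kf\|\le Se^{Sk}\|P_kf\|_{L^1(G_0)}\qquad\text{for all }k>0,\ f\in L^2(G).
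\end{equation}

\section{Maximal decay of the fractional characteristic function}\label{S3}

\begin{theorem}\label{thm:decay}
Let $\alpha\in[\frac12,1)$, $q\in[0,\infty]$ and $r=r(\alpha,q)$.
\begin{itemize}
\item[(i)] For every $\xi\in\cL_q$ there is $b\ge1$ such that
\begin{equation}\label{below}
\frac1x\int_x^{2x}|\varphi(s)|\dd s\ge\frac1b\,e^{-bx^r}\qquad\text{for all }x>0.
\end{equation}
\item[(ii)] If $(\alpha,q)$ is not exceptional, there are a symmetric $\xi\in\cL_q$ and $a,b>0$ such that
\begin{equation}\label{above}
|\varphi(s)|\le b\,e^{-as^r}\qquad\text{for all }s>0.
\end{equation}
\item[(iii)] If $(\alpha,q)$ is exceptional, no $\xi\in\cL_q$ satisfies \eqref{above} for any $a,b>0$.
\end{itemize}
\end{theorem}

The construction in (ii) requires two lemmas. The first concerns the Wright function
\begin{equation}\label{wright}
W_\nu(z)=\sum_{k\ge0}\frac{(-z)^k}{k!\,\Gamma(1+\nu k)}=\frac1{2\pi\ii}\int_{\mathcal H}e^{\zeta-z\zeta^{-\nu}}\frac{\dd\zeta}{\zeta},\qquad-1<\nu<1.
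\end{equation}
The Hankel contour $\mathcal H$ consists of the rays $\arg\zeta=\pm\vartheta$, $|\zeta|\ge\epsilon$, and the arc $|\zeta|=\epsilon$, $|\arg\zeta|\le\vartheta$. Here $\vartheta\in(\frac\pi2,\pi)$ and $\epsilon>0$ are arbitrary. The bounds below are contained in Wright's asymptotics \cite{W}, but a short proof is available.

\begin{lem}\label{lem:wright}
Let $\nu\in(-1,1)$ and $\sigma=1/(1+\nu)$. Then $|W_\nu(z)|\le Ce^{C|z|^\sigma}$ in $\mathbb C$, and there is $\delta\in(0,\frac\pi2)$ such that $|W_\nu(z)|\le Ce^{-c|z|^\sigma}$ for $|\arg z|\le\delta$.
\end{lem}

\begin{proof}
Choose $\vartheta$ and $\delta$ with $|\nu|\vartheta+\delta<\frac\pi2$, and put $c_0=\cos(|\nu|\vartheta+\delta)$. Let $z=|z|e^{\ii\phi}$ with $|z|\ge1$. Substitute $\zeta=|z|^\sigma w$, where $w$ runs over a fixed contour $\mathcal H$ with $\epsilon^{1+\nu}<c_0$. The exponent becomes $|z|^\sigma(w-e^{\ii\phi}w^{-\nu})$.

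Since $-\nu<1$, the real part of the bracket is at most $C-c|w|$ on $\mathcal H$. This gives the first bound. If $|\phi|\le\delta$, that real part is at most $|w|\cos\vartheta$ on the rays and at most $\epsilon-c_0\epsilon^{-\nu}<0$ on the arc. It is thus at most $-c|w|$ on $\mathcal H$, which gives the second bound.
\end{proof}

The next lemma provides densities that are very smooth and decay fast. For $\nu=1$ we use the classical infinite product of Ingham \cite{I}.

\begin{lem}\label{lem:density}
For every $\nu\in(-1,1]$ there is a probability density $g$ on $(0,\infty)$, which extends to an entire function and tends to $0$ at $+\infty$ together with all its derivatives, such that
\begin{equation}\label{deriv}
\|g^{(m)}\|_{L^1(0,\infty)}\le C^mm^{-\nu m}\qquad(m\ge3).
\end{equation}
If $\nu<1$, then $g(y)\le C\exp(-cy^{1/(1+\nu)})$. If $\nu=1$, then $g(y)\le C_\beta\exp(-y^{\beta/2})$ for every $\beta\in(0,1)$.
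\end{lem}

\begin{proof}
For $\nu<1$, take $g=cW_\nu^2$ with the normalizing constant $c$. For $\nu=1$, take $g(y)=c\,h(\sqrt y)^2$, where
\[
h(z)=\prod_{j\ge1}\frac{\sin(a_jz)}{a_jz},\qquad a_j=\frac1{j\log^2(j+1)}.
\]
The function $h$ is even, entire and real on $\R$, and $|h(z)|\le e^{C|\im z|}$ because $\sum a_j<\infty$. For $x>0$ we have $|h(x)|\le e^{-J}$ whenever $a_Jx\ge e$. Hence $|h(x)|\le C_\beta e^{-x^\beta}$ for all $\beta<1$. In both cases $g$ is entire and nonnegative on $(0,\infty)$, has the stated decay, and satisfies $|g(z)|\le C\exp(C|z|^{1/(1+\nu)})$.

Let $m\ge1$ and $Y=m^{1+\nu}$. For $0\le y\le Y$, Cauchy's estimate on the circle of radius $Y$ around $y$ gives $|g^{(m)}(y)|\le C^mm!\,Y^{-m}$.

For $y\ge Y$ and $\nu<1$, we use the circle of radius $y\sin\delta$, on which $g$ is bounded. This gives $|g^{(m)}(y)|\le C^mm!\,y^{-m}$. For $y\ge Y$ and $\nu=1$, we use the circle of radius $m\sqrt y/2\le y/2$. On it $|\sqrt z-\sqrt y|\le m/2$, so $|g^{(m)}(y)|\le C^mm!\,(m\sqrt y)^{-m}$.

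In all cases $g^{(m)}(y)\to0$, and for $m\ge3$ integration gives $\|g^{(m)}\|_{L^1}\le C^mm!\,Y^{1-m}$. This implies \eqref{deriv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}(i)]
Put $M(x)=\max_{[x,2x]}|\varphi|$. We first show that $M(x)\ge e^{-Cx^r}$ for large $x$.

Suppose that $1/r=1-\alpha$. By Lemma \ref{lem:basic}, the function $w\mapsto\varphi(xw^{1/r})$ is holomorphic and bounded by $C_0$ in $\{\re w>0\}$. Let $h$ be the harmonic measure of the slit $[1,2^r]$ in $\{\re w>0\}\setminus[1,2^r]$. Harnack's inequality in the disc $|w-\frac12|<\frac12$ gives $h(w)\ge cw$ for $0<w\le\frac12$. Fix $s_0>0$ with $|\varphi(s_0)|\ge\frac12$. The two-constants theorem at $w=(s_0/x)^r$ yields
\[
\frac1{2C_0}\le\Big(\frac{M(x)}{C_0}\Big)^{c(s_0/x)^r},
\]
which is the claim.

Otherwise $1/r=\alpha-1/q>0$, so $\varphi$ is entire and $|\varphi(s)|\le Ce^{C|s|^r}$. Apply the two-constants theorem to $w\mapsto\varphi(xw)$ in $\{|w|<3\}\setminus[1,2]$, at $w=0$. It gives $1\le M(x)^{h_0}(Ce^{Cx^r})^{1-h_0}$ with a numerical constant $h_0\in(0,1)$, and the claim follows again.

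Since $|\varphi'|\le C_0/x$ on $[x,2x]$, we have $|\varphi|\ge M(x)/2$ on a subinterval of length $xM(x)/(2C_0)$. This proves \eqref{below} for large $x$. The left-hand side of \eqref{below} is continuous in $x$, positive by analyticity, and tends to $1$ as $x\to0$. So \eqref{below} holds for all $x>0$ after increasing $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}(ii)]
If $\alpha=\frac12$, then $r=2$ for every $q$, and the Rademacher variable has $\varphi(s)=E_{1,1}(-s^2)=e^{-s^2}$. From now on, let $\kappa=\alpha-\frac12\in(0,\frac12)$.

\textbf{Step 1. The case $q=\infty$.} For $p>1$, the numbers $\binom{pk}{k}$, $k\ge0$, are the moments of a probability measure on $[0,p^p(p-1)^{1-p}]$; see \cite{MP}. Taking $p=2\alpha$, we obtain a bounded symmetric variable $\xi_0$ with
\[
\E\,\xi_0^{2k}=\frac{\Gamma(1+2\alpha k)}{k!\,\Gamma(1+2\kappa k)}.
\]
Summing the Mittag--Leffler series, its FCF is $W_{2\kappa}(s^2)$. By Lemma \ref{lem:wright}, this is $O(\exp(-cs^{1/\alpha}))$, and $r(\alpha,\infty)=1/\alpha$.

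\textbf{Step 2. A family of laws.} Let $\nu\in(-1,1]$. Let $\eta$ be independent of $\xi_0$, with the density $g$ of Lemma \ref{lem:density}, and set
\[
\xi=\xi_0\,\eta^\kappa.
\]
Fix $s>0$. Then $\varphi(s)=\int_0^\infty V_0(y)g(y)\dd y$, where $V_0(y)=W_{2\kappa}(s^2y^{2\kappa})$ is bounded.

Choose $\vartheta\in(\frac\pi2,\pi)$ with $c_0:=\cos(2\kappa\vartheta)>0$. On the sector $|\arg\zeta|\le\vartheta$ we have $\re\zeta^{-2\kappa}\ge c_0|\zeta|^{-2\kappa}$. So we may rescale \eqref{wright} and let $\epsilon\to0$, which shows that $V_0$ is the case $j=0$ of
\[
V_j(y)=\frac1{2\pi\ii}\int_{\mathcal H_0}e^{y\zeta-s^2\zeta^{-2\kappa}}\,\zeta^{-j-1}\dd\zeta.
\]
Here $\mathcal H_0$ consists of the two full rays $\arg\zeta=\pm\vartheta$.

For $j\ge1$, the function $V_j$ is continuous on $[0,\infty)$, and $V_j'=V_{j-1}$ on $(0,\infty)$. Also $V_j(0)=0$, by Cauchy's theorem in the sector, since the integrand at $y=0$ vanishes at the origin and is $O(|\zeta|^{-2})$ at infinity. Finally,
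\[
|V_j(y)|\le\frac1\pi\int_0^\infty e^{-c_0s^2\rho^{-2\kappa}}\rho^{-j-1}\dd\rho=\frac1{2\pi\kappa}\,\Gamma\Big(\frac j{2\kappa}\Big)(c_0s^2)^{-j/(2\kappa)}.
\]
We can therefore integrate by parts $m\ge3$ times without boundary terms. By \eqref{deriv},
\[
|\varphi(s)|=\Big|\int_0^\infty V_m\,g^{(m)}\dd y\Big|\le\Big(\frac{C_1m^{1/r_\nu}}{s}\Big)^{m/\kappa},\qquad\text{where }\frac1{r_\nu}=\frac12-\kappa\nu>0,
\]
and $C_1$ is independent of $s$ and $m$. For large $s$, the choice $m=\lfloor(s/(eC_1))^{r_\nu}\rfloor$ gives $|\varphi(s)|\le e^{-m/\kappa}\le Ce^{-cs^{r_\nu}}$.

\textbf{Step 3. Choice of $\nu$.} If $q_*<q<\infty$, define $\nu\in(-1,1)$ by $\kappa(1+\nu)=1/q$. Since $|\xi|^q\le C\eta^{1/(1+\nu)}$, we have $\xi\in\cL_q$. Moreover $1/r_\nu=\alpha-1/q=1/r$.

If $q<q_*$, take $\nu=1$. Then $\xi\in\cL_{\beta/(2\kappa)}$ for all $\beta<1$, so $\xi\in\cL_q$. Moreover $1/r_1=1-\alpha=1/r$.
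\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}(iii)]
Suppose that $\xi\in\cL_{q_*}$ satisfies \eqref{above} with $r=1/(1-\alpha)$. Then $\mathbb P(\xi=0)=0$ by Lemma \ref{lem:basic}. Fix a probability density $\chi\in C_c^\infty(1,2)$ and set
\[
\Psi(p)=p\int_0^\infty e^{-pt}\int_1^2\re\varphi(\sqrt v\,t^\alpha)\chi(v)\dd v\dd t.
\]
The inner integral is $O(\exp(-at^{\alpha r}))$, and $\alpha r>1$ has conjugate exponent $\sigma:=\alpha/(2\alpha-1)=\alpha q_*$. Hence $\Psi$ is entire and $|\Psi(p)|\le Ce^{C|p|^\sigma}$.

By \eqref{laplace} and analytic continuation, in the sector $\Sigma=\{|\arg p|<\pi/(2\alpha)\}$ we have
\[
\Psi(p)=\E\,\Theta(p^{2\alpha}/\xi^2),\qquad\Theta(w)=\int_1^2\frac{w}{w+v}\chi(v)\dd v.
\]
Since $\chi$ is smooth, $\Theta$ is bounded off the negative axis and has boundary values on both sides of it. Their difference is $\Theta(-v+\ii0)-\Theta(-v-\ii0)=2\pi\ii\,v\chi(v)$. Thus $\Psi$ is bounded on $\overline\Sigma$, and the entire function
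\[
J(z)=\Psi(ze^{\ii\pi/(2\alpha)})-\Psi(ze^{-\ii\pi/(2\alpha)})
\]
satisfies
\begin{equation}\label{jump}
J(x)=2\pi\ii\,\E\Big[\frac{x^{2\alpha}}{\xi^2}\,\chi\Big(\frac{x^{2\alpha}}{\xi^2}\Big)\Big]\qquad(x>0).
\end{equation}
In particular, $|J(x)|\le C\,\mathbb P(2\xi^2\ge x^{2\alpha})\le Ce^{-cx^\sigma}$.

Now let $\arg z=\pi/\sigma=2\pi-\pi/\alpha$. The two points at which $\Psi$ is evaluated have arguments $-\pi/(2\alpha)$ and $(4\alpha-3)\pi/(2\alpha)$ modulo $2\pi$. Both lie in $\overline\Sigma$, so $J$ is bounded on this ray.

Consequently, $F(w)=J(w^{1/\sigma})$ is of exponential type in the closed upper half-plane, bounded on $\R$, and $O(e^{-cw})$ as $w\to+\infty$. A nonzero function with the first two properties satisfies $\int_\R\log|F(w)|\,(1+w^2)^{-1}\dd w>-\infty$; see \cite[Chapter 6]{B}. Hence $J\equiv0$. But \eqref{jump} gives
\[
\int_0^\infty J(x)\frac{\dd x}x=\frac{\pi\ii}\alpha\int_1^2\chi(v)\dd v\ne0,
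\]
a contradiction.
\end{proof}

\section{Lack of cheap averaged controls}\label{S4}

\begin{theorem}\label{thm:lower}
Assume \textup{(L)}. Let $\alpha\in[\frac12,1)$, $q\in[0,\infty]$ and $\xi\in\cL_q$, and let $r,\gamma$ be given by \eqref{exponents}.
\begin{itemize}
\item[(i)] There are $c,T_0>0$ such that $\Cost(T)\ge\exp(cT^{-\gamma})$ for $0<T\le T_0$.
\item[(ii)] If $\Cost(T)\le\exp(KT^{-\gamma})$ for some $K>0$ and all small $T$, then \eqref{above} holds for some $a,b>0$.
\end{itemize}
\end{theorem}

Both statements follow from an inequality that is uniform in the law and in $T$.

\begin{lem}\label{lem:key}
Assume \textup{(L)} and let $\alpha\in(0,1)$. There are $c,C,k_0>0$, depending only on $\alpha$, $G$ and $G_0$, such that for every real $\xi$,
\begin{equation}\label{key}
|\varphi(T^\alpha k^2)|\le C\big(1+T^\alpha\Cost(T)\big)e^{-ck}\qquad\text{for all }T>0,\ k\ge k_0.
\end{equation}
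\end{lem}

\begin{proof}
We may assume that $\Cost(T)<\infty$. Let $B(x_0,2\delta)\subset G\setminus G_0$ and $\theta=\theta_0/4$.

\textbf{Step 1. Data that are hard to observe.} For $k\ge1/\delta$ and $\tau>0$, put $N=\delta k$ and
\[
F_k(\omega)=(\omega/k)^Ne^{-\delta(\omega-k)},\qquad H(\omega)=F_k(\omega)\psi(\tau\omega^2),\qquad\widehat H(t)=\int_0^\infty H(\omega)\cos(t\omega)\dd\omega.
\]
By Lemma \ref{lem:basic}, $|H|\le C_0|F_k|$ on the sector $|\arg\omega|\le\theta$. Write the cosine as the mean of $e^{\pm\ii t\omega}$, and rotate the two integrals to the rays $\arg\omega=\pm\theta$. For $t\ge0$, this gives
\[
|\widehat H(t)|\le C_0\,\Gamma(N+1)\,e^Nk^{-N}(\delta\cos\theta+t\sin\theta)^{-N-1}.
\]
By Stirling's formula,
\[
\int_\delta^\infty|\widehat H(t)|\dd t\le\frac{C_0}{\sin\theta}\,\frac{\Gamma(N+1)e^N}{N^{N+1}}\,(\cos\theta+\sin\theta)^{-N}\le Ce^{-c_1k},
\]
where $c_1=\delta\log(\cos\theta+\sin\theta)>0$.

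Let $g\in L^2(G)$ be supported in $B(x_0,\delta)$. Fourier inversion gives
\[
H(\sqrt A)g=\frac2\pi\int_0^\infty\widehat H(t)\cos(t\sqrt A)g\dd t.
\]
By finite speed of propagation, $\cos(t\sqrt A)g$ vanishes on $G_0$ for $0\le t<\delta$. Hence $\|H(\sqrt A)g\|_{L^2(G_0)}\le Ce^{-c_1k}\|g\|$, uniformly in $\tau$. Inserting $f=F_k(\sqrt A)g$ in \eqref{obs}, we find
\begin{equation}\label{step1}
\|\varphi(T^\alpha A)F_k(\sqrt A)g\|\le CT^\alpha\Cost(T)e^{-c_1k}\|g\|.
\end{equation}

\textbf{Step 2. Smallness on a net.} Take $g=\chi(x)e^{\ii kx_1}$, where $\chi\in C_c^\infty(B(x_0,\delta))$ is fixed and $\|\chi\|=1$. Then $\|(A-k^2)g\|\le Lk/2$ for a constant $L$. Since $|\lambda_n-k^2|\ge k|\omega_n-k|$, we get
\[
\sum_{|\omega_n-k|\le L}|g_n|^2\ge\frac34.
\]
For large $k$ we also have $F_k\ge\frac12$ on $[k-L,k+L]$. Put $\Phi(\omega)=\varphi(T^\alpha\omega^2)$. By \eqref{step1}, for all $k\ge k_0$ the interval $[k-L,k+L]$ contains a point at which
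\[
|\Phi|\le\varepsilon_k:=CT^\alpha\Cost(T)e^{-c_1k}.
\]

\textbf{Step 3. Interpolation.} Let
\[
\beta=\min\Big\{\frac{\sin\theta}{15L},\ \frac{c_1}{2\log5}\Big\},\qquad n=\lfloor\beta k\rfloor,
\]
and increase $k_0$ so that $n\ge1$. By Step 2, there are points $z_1,\dots,z_n$ with $|z_j-k-4Lj|\le L$ and $|\Phi(z_j)|\le\varepsilon_k$. They satisfy $|z_j-k|\le5Lj$ and $|z_i-z_j|\ge2L|i-j|$. The Lagrange basis polynomials $\ell_j$ of these nodes therefore obey
\[
\sum_{j=1}^n|\ell_j(k)|\le\Big(\frac52\Big)^{n-1}\sum_{j=1}^n\binom nj\le5^n.
\]
The function $\Phi$ is holomorphic and bounded by $C_0$ in the disc $|\zeta-k|\le\rho:=k\sin\theta$, and $|z_j-k|\le\rho/3$. Hermite's formula
\[
\Phi(k)=\sum_{j=1}^n\ell_j(k)\Phi(z_j)+\frac1{2\pi\ii}\oint_{|\zeta-k|=\rho}\frac{\Phi(\zeta)}{\zeta-k}\prod_{j=1}^n\frac{k-z_j}{\zeta-z_j}\dd\zeta
\]
gives $|\Phi(k)|\le5^n\varepsilon_k+C_02^{-n}$. Since $5^n\le e^{c_1k/2}$, this is \eqref{key}.
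\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T\le1$, and let $c$ be the constant in \eqref{key}.

(i) Let $b$ be as in \eqref{below}, and define $x>0$ by $bx^r=\frac c2\sqrt x\,T^{-\alpha/2}$. Then $x^r$ is a constant multiple of $T^{-\gamma}$. By \eqref{below}, there is $s\in[x,2x]$ with $|\varphi(s)|\ge b^{-1}e^{-bx^r}$. For small $T$ we may apply \eqref{key} with $k=\sqrt s\,T^{-\alpha/2}$, and we obtain
\[
C(1+\Cost(T))\ge b^{-1}\exp\big(c\sqrt x\,T^{-\alpha/2}-bx^r\big)=b^{-1}e^{bx^r}.
\]
This proves (i).

(ii) Given a large $s$, define $T$ by $\frac c2\sqrt s\,T^{-\alpha/2}=KT^{-\gamma}$. Since $\gamma-\frac\alpha2=\frac\gamma{2r}$, the number $T^{-\gamma}$ is a constant multiple of $s^r$. Then \eqref{key} with $k=\sqrt s\,T^{-\alpha/2}$ gives $|\varphi(s)|\le2C\exp(-KT^{-\gamma})$, which is \eqref{above}.
\end{proof}

\begin{rmk}\label{rmk:half}
Lemma \ref{lem:key} also explains the restriction $\alpha\ge\frac12$. If (L) holds and $\Cost(T)<\infty$ for some $T$, then $\varphi(s)=O(e^{-c\sqrt s})$. The left-hand side of \eqref{laplace} then stays bounded as $p\to0$. For $p\le1$, the right-hand side is at least $p^{2\alpha-1}\E(1+\xi^2)^{-1}$, which is unbounded if $\alpha<\frac12$.
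\end{rmk}

The universal lower bound comes from the analyticity of the FCF in a sector, which is lost when $\alpha=1$. The bound itself is then lost as well.

\begin{exa}\label{ex:one}
Let $\alpha=1$, $G=(0,\pi)$ and $|G_0|>0$, so that the eigenvalues are $n^2$, $n\ge1$, and $\varphi=\psi$ is the usual characteristic function. Choose primes $p_j\in(2^j,2^{j+1}]$, and let $\xi$ be the mixture of Fej\'er laws with
\[
\varphi(s)=\sum_{j\ge1}2^{-j}(1-p_j|s|)_+.
\]
We claim that $\Cost(T)\le CT^{-8}$ for $T\le1$.

For a finite sum $f$ of eigenfunctions, the map $t\mapsto\varphi(tA)f$ is affine between consecutive reciprocals of integers. The integer $m=p_jn^2$ determines $j$ and $n$, so the slope jumps by $2^{-j}mf_ne_n$ at $t=1/m$.

Fix $j$ with $2/T\le2^j<4/T$. The two intervals adjacent to $1/m$ then lie in $(0,T)$ and have length at least $1/(2m^2)$. A scalar affine function with slope $v$ has $L^1$ norm at least $|v|\ell^2/4$ on an interval of length $\ell$. Hence
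\[
2^{-j}m|f_n|\,\|e_n\|_{L^1(G_0)}\le32m^4\,\mathcal O_T(f).
\]
Now $\inf_n\|e_n\|_{L^1(G_0)}>0$, and $\varphi(Tn^2)=0$ unless $n^2<1/T$. For such $n$ we have $m\le8T^{-2}$, so $|f_n|\le CT^{-7}\mathcal O_T(f)$. Summing over these $n$ proves the claim.
\end{exa}

\section{Null averaged controllability at the optimal cost}\label{S5}

\begin{theorem}\label{thm:upper}
Assume \textup{(U)}. Let $\alpha\in[\frac12,1)$ and $q\in[0,\infty]$, and let $r,\gamma$ be given by \eqref{exponents}. If $\xi\in\cL_q$ satisfies \eqref{above}, then \eqref{sys} is null averaged controllable at every time $T>0$, and
\[
\Cost(T)\le\exp\big(C\min\{T,1\}^{-\gamma}\big).
\]
\end{theorem}

We do not assume that $|\varphi|$ is monotone, nor that $\varphi$ and $\psi$ are comparable. The telescoping argument of \cite{BCEM} is replaced by the choice of a mode with maximal weighted amplitude.

\begin{proof}
By Theorem \ref{thm:decay}(i), we may assume that \eqref{below} and \eqref{above} hold with the same $b\ge\max\{a,1\}$. Note that $r>1$. Put $T_1=\min\{T,1\}$ and $\tau_0=T_1^\alpha$. Let $f\neq0$ be a finite sum of eigenfunctions.

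\textbf{Step 1. From $\psi$ to $\varphi$.} We use $t^{2\alpha-1}\le1$ on $(0,1)$, then \eqref{abel} and Fubini's theorem:
\begin{equation}\label{transfer}
\int_0^{\tau_0}\tau\|\varphi(\tau A)f\|_{L^1(G_0)}\dd\tau\le\int_0^{T_1}\|\varphi(t^\alpha A)f\|_{L^1(G_0)}\dd t\le\frac{\mathcal O_T(f)}{\Gamma(2-\alpha)}\le2\,\mathcal O_T(f).
\end{equation}

\textbf{Step 2. High frequencies.} With $S$ as in \eqref{spec}, set
\[
K=\Big(\frac{4b}a\Big)^{\frac1{2r-1}},\qquad B=4SK,\qquad\tau(k)=\frac1{k^2}\Big(\frac{Bk}{2b}\Big)^{1/r},\qquad k_1=D\,\tau_0^{-\frac r{2r-1}}=DT_1^{-\gamma}.
\]
The constant $D\ge1$ will be large and independent of $T$ and $f$. The function $\tau(k)$ is decreasing, and $\tau(k_1)=(B/2b)^{1/r}D^{1/r-2}\tau_0$. So for large $D$ we have $2\tau(k)\le\tau_0$ whenever $k\ge k_1$. Define
\[
M=\max_j|f_j|\,e^{-B\max\{\omega_j,k_1\}}.
\]
If $k\ge k_1$, $\tau\ge\tau(k)$ and $\omega_j>Kk$, then
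\[
a(\tau\lambda_j)^r\ge\frac{aBk}{2b}\Big(\frac{\omega_j}k\Big)^{2r}\ge\frac{aB}{2b}K^{2r-1}\omega_j=2B\omega_j.
\]
Hence $|f_j\varphi(\tau\lambda_j)|\le bMe^{-B\omega_j}$ by \eqref{above}. It follows that
\begin{equation}\label{tail}
\|(I-P_{Kk})\varphi(\tau A)f\|\le C_1M\qquad(k\ge k_1,\ \tau\ge\tau(k)),
\end{equation}
where $C_1=b(\sum_je^{-2B\omega_j})^{1/2}$ is finite by Weyl's law.

\textbf{Step 3. The dominant mode.} Let $n$ realize the maximum defining $M$, and let $k=\max\{\omega_n,k_1\}$, so that $|f_n|=Me^{Bk}$. For $\tau\ge\tau(k)$, the inequalities \eqref{spec} and \eqref{tail} give
\[
Me^{Bk}|\varphi(\tau\lambda_n)|\le\|P_{Kk}\varphi(\tau A)f\|\le Se^{Bk/4}\Big(\|\varphi(\tau A)f\|_{L^1(G_0)}+|G|^{1/2}C_1M\Big).
\]
We average this over $\tau\in[\tau(k),2\tau(k)]$. Since $(\tau(k)\lambda_n)^r\le Bk/(2b)$, the mean of $|\varphi(\tau\lambda_n)|$ is at least $b^{-1}e^{-Bk/2}$ by \eqref{below}. Using \eqref{transfer} on the right, we obtain
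\[
M\le bSe^{-Bk/4}\Big(2\tau(k)^{-2}\mathcal O_T(f)+|G|^{1/2}C_1M\Big).
\]
Since $k\ge D$, the last term is at most $M/2$ when $D$ is large. Moreover, $e^{-Bk/4}\tau(k)^{-2}$ is bounded for $k\ge1$. Therefore $M\le C\,\mathcal O_T(f)$, with $C$ independent of $T$ and $f$.

\textbf{Step 4. Conclusion.} As $T^\alpha\ge\tau(k_1)$, we may use \eqref{tail} with $k=k_1$ and $\tau=T^\alpha$. The remaining modes have $\omega_j\le Kk_1$, and hence $|f_j|\le Me^{BKk_1}\le Me^{2BKk_1}e^{-B\omega_j}$. Thus
\[
\|\varphi(T^\alpha A)f\|\le C_1M\big(1+e^{2BKk_1}\big)\le\exp(CT_1^{-\gamma})\,\mathcal O_T(f).
\]
By \eqref{obs}, this proves the theorem.
\end{proof}

We can now describe exactly which exponents are achievable, and by which laws the best one is reached.

\begin{cor}\label{cor}
Assume \textup{(L)} and \textup{(U)}. Let $\alpha\in[\frac12,1)$ and $q\in[0,\infty]$, and let $r,\gamma$ be given by \eqref{exponents}.
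\begin{itemize}
\item[(i)] The set of $\gamma'>0$ such that $\log\Cost(T)=O(T^{-\gamma'})$ as $T\to0$ for some $\xi\in\cL_q$ is $[\gamma,\infty)$ if $(\alpha,q)$ is not exceptional. It is $(\gamma,\infty)$ if $(\alpha,q)$ is exceptional.
\item[(ii)] A variable $\xi\in\cL_q$ satisfies $\log\Cost(T)=O(T^{-\gamma})$ if and only if $\varphi(s)=O(e^{-as^r})$ as $s\to+\infty$ for some $a>0$.
\end{itemize}
\end{cor}

\begin{proof}
Point (ii) combines Theorems \ref{thm:lower}(ii) and \ref{thm:upper}. Theorem \ref{thm:lower}(i) excludes every $\gamma'<\gamma$. By (ii) and Theorem \ref{thm:decay}, the value $\gamma'=\gamma$ is achieved exactly when $(\alpha,q)$ is not exceptional. In the exceptional case, $\cL_{q'}\subset\cL_{q_*}$ for $q'>q_*$, and $\gamma(\alpha,q')$ decreases to $\gamma(\alpha,q_*)$ as $q'\downarrow q_*$. So every $\gamma'>\gamma$ is achieved.
\end{proof}

\section{Conclusion}\label{S6}

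Under (L) and (U), and for $\frac12\le\alpha<1$, we have found the optimal blow-up exponent of the cost of null averaged controls for \eqref{sys}, both among all laws and in each tail class $\cL_q$. The best exponent $\alpha/(1+\alpha)$ is reached by a law whose FCF decays like $\exp(-cs^{1/(1-\alpha)})$, and no FCF decays faster in the sense of \eqref{below}. This is the limit of what a dissipation hypothesis such as that of \cite{BCEM} can provide.

Two questions are not settled here. We do not identify the constant in front of $T^{-\gamma}$, which depends on the geometry and on the law. Also, the lower bound uses a ball free of control, and we do not know the optimal cost when $G\setminus G_0$ has positive measure but empty interior.

\begin{thebibliography}{99}\small

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014) 2433--2475.

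\bibitem{BCEM} J. A. B\'arcena-Petisco, S.-E. Chorfi, F. Et-tahri, L. Maniar, Averaged controllability of time-fractional Schr\"odinger equations with random quantum diffusivity, arXiv preprint, February 2026.

\bibitem{BE} J. A. B\'arcena-Petisco, F. Et-tahri, Averaged controllability of the random Schr\"odinger equation with diffusivity following absolutely continuous distributions, arXiv:2503.04465.

\bibitem{BZ} J. A. B\'arcena-Petisco, E. Zuazua, Averaged dynamics and control for heat equations with random diffusion, Systems Control Lett. 158 (2021) 105055.

\bibitem{B} R. P. Boas, Entire Functions, Academic Press, 1954.

\bibitem{CGT} J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. 17 (1982) 15--53.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri, L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.

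\bibitem{Ha} G. H. Hardy, A theorem concerning Fourier transforms, J. London Math. Soc. 8 (1933) 227--231.

\bibitem{I} A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9 (1934) 29--32.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335--356.

\bibitem{LZ} Q. L\"u, E. Zuazua, Averaged controllability for random evolution partial differential equations, J. Math. Pures Appl. 105 (2016) 367--414.

\bibitem{M04} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, J. Differential Equations 204 (2004) 202--226.

\bibitem{M10} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010) 1465--1485.

\bibitem{MP} W. M{\l}otkowski, K. A. Penson, Probability distributions with binomial moments, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 17 (2014) 1450014.

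\bibitem{Mo} G. W. Morgan, A note on Fourier transforms, J. London Math. Soc. 9 (1934) 187--192.

\bibitem{P} I. Podlubny, Fractional Differential Equations, Academic Press, 1999.

\bibitem{W} E. M. Wright, The asymptotic expansion of the generalized Bessel function, Proc. London Math. Soc. 38 (1935) 257--270; The generalized Bessel function of order greater than one, Quart. J. Math. 11 (1940) 36--48.

\bibitem{Z} E. Zuazua, Averaged control, Automatica 50 (2014) 3077--3087.

\end{thebibliography}

\end{document}
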